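\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\DeclareMathOperator{\csch}{csch}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\WN}{\mathrm{WN}}
\newcommand{\vM}{\mathrm{vM}}

\title{\bf Diffusion on the circle: the von Mises transition density at every time and concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We approximate the transition density of the von Mises process with an error bound that is independent of the elapsed time, the starting point and the parameters. The analytical approximation of Majumdar and Laha (2024) is correct as $t\to0$ and as $t\to\infty$. We show that between these limits its total variation error can be arbitrarily close to one. Using the M\"obius structure of the process, we construct an expansion to all orders whose truncations are single integrals with elementary coefficients. We determine the exact order of their error, uniformly in time and in the starting point. Combined with a Fourier series, the expansion gives a formula with $O(m^4)$ terms that retains both limits and has $L^1$ error at most $2^{-m}$ over the entire parameter space. We deduce error bounds for likelihoods and posterior distributions under arbitrary observation times.
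\end{abstract}

\noindent{\it Keywords:} Directional statistics, von Mises process, Transition density, M\"obius transformation, Uniform asymptotic expansion

\section{Introduction}

The von Mises distribution, with density proportional to $\exp\{\kappa\cos(\theta-\mu)\}$, is the standard model for an angle that fluctuates about a preferred direction $\mu$ (Mardia and Jupp, 2000). For angles observed over time, Kent (1975, 1978) proposed the von Mises process
\begin{equation}\label{sde}
d\theta_t=-\lambda\sin(\theta_t-\mu)\,dt+\sigma\,dW_t,\qquad \lambda,\sigma>0,
\end{equation}
whose stationary law is von Mises with concentration $\kappa=2\lambda/\sigma^2$. It has been used for wind directions and for stochastic correlation (Majumdar and Laha, 2024; Bansal, Goud and Majumdar, 2026). The likelihood of discrete observations requires its transition density, for which no closed form is known.

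Majumdar and Laha (2024, Theorem 2.2) obtained an analytical approximation from the Ornstein--Uhlenbeck ansatz of Martin et al.\ (2019). It requires one numerical integration, has an $o(1)$ error term as $t\to0$, and tends to the stationary density as $t\to\infty$. Their theorem gives no bound at a fixed $t>0$ and does not describe how the error depends on the parameters.

In this article we give approximations that have both limiting properties and are accurate at all times in between. There are three main results.
\begin{itemize}
\item Theorem \ref{thm:exp} gives an expansion in a parameter $\eta\le\min\{\sigma\sqrt t,\sqrt{2/\kappa}\}$. Its first $m$ terms form a single integral. Their $L^1$ error is at most $(C_0m^{5/2}\eta)^m$ whenever this number is at most one, where $C_0$ is an absolute constant. The power of $\eta$ is exact.
\item Theorem \ref{thm:lead} gives a simple probability density, again a single integral, with $L^1$ error at most $C\min\{\lambda\sigma t^{3/2},\kappa,\kappa^{-1/2}\}$. Its worst-case error tends to zero as $\kappa\to\infty$. The worst-case error of the Majumdar--Laha formula tends to the largest possible value (Proposition \ref{prop:lower}).
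\item Theorem \ref{thm:main} attains any prescribed $L^1$ accuracy $\delta$ with $O(\log^4(1/\delta))$ terms, simultaneously for all $t,\theta_0,\lambda,\mu$ and $\sigma$.
\end{itemize}

Several other approaches to the transition density are available. Garc\'ia-Portugu\'es et al.\ (2019) study pseudo-likelihoods of wrapped normal type and a numerical solution of the forward equation. Garc\'ia-Portugu\'es and S{\o}rensen (2025) obtain exact likelihoods for a different family of circular diffusions. The closed-form expansions of A\"it-Sahalia (2002), Li (2013) and Iguchi and Beskos (2025) cover general diffusions over short time steps, and the small-noise theory of Watanabe (1987) applies over a fixed horizon. Fourier series with a tridiagonal recurrence are classical for this equation (Risken, 1989), but the number of modes they need is unbounded as $t\to0$ or $\kappa\to\infty$. We know of no earlier approximation of this density whose error is small uniformly in $t$, $\theta_0$ and $\kappa$.

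The main difficulty is the unstable equilibrium $\mu+\pi$. When $\kappa$ is large, a path started nearby leaves after a time of order $\lambda^{-1}\log\kappa$, and its law is then far from Gaussian. We build on two known ideas. First, such an escape can be described by the deterministic flow with a random initial condition (Suzuki, 1976; Bakhtin, 2008; Baker et al., 2018). Second, sinusoidal vector fields act on the circle by M\"obius transformations, each of which is a rotation, a contraction and another rotation (Marvel, Mirollo and Strogatz, 2009; see Alexandrov, 2026, for the stochastic case). We expand the law of the two rotations, which stay nearly Gaussian at all times, and bound the remainder uniformly.

Section \ref{sec:circ} constructs the approximations and compares them with existing ones. Section \ref{sec:est} treats likelihood inference, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

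\section{Circular Diffusion}\label{sec:circ}

We work with the dimensionless quantities
\[
s=\lambda t,\qquad x=\theta_0-\mu,\qquad y=\theta_t-\mu,\qquad \eps=\sqrt{2/\kappa},\qquad \ell=\tanh s,\qquad \eta=\eps\sqrt\ell .
\]
The process $X_s=\theta_{s/\lambda}-\mu$ has generator $L=\frac{\eps^2}{2}\partial_x^2-\sin x\,\partial_x$, semigroup $P_s$ and transition density $p=p_s(x,y)$. We write $\varphi_\omega$ for the $N(0,\omega)$ density, $\WN_\omega$ for its wrapping on the circle, and $\vM_\kappa(y)=e^{\kappa\cos y}/(2\pi I_0(\kappa))$. The stationary density is $f_e=\vM_\kappa$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken in $y$ over the circle. The letter $C$ denotes an \emph{absolute} constant, which may change between occurrences. A subscript, as in $\ell_u$, indicates evaluation at time $u$.

Let $\Phi_r:\mathbb R\to\mathbb R$ be the flow of $\dot z=-\sin z$. It is the M\"obius map $\tan(\Phi_r(z)/2)=e^{-r}\tan(z/2)$, and it satisfies
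\begin{equation}\label{flow}
\Phi_r'(z)=\frac1{\cosh r+\sinh r\cos z},\qquad \partial_r\Phi_r(z)=-\sin\Phi_r(z)=-\sin z\,\Phi_r'(z).
\end{equation}
Define
\[
v=\frac{\sinh s\cosh s-s}{2\sinh^2s},\qquad c=\frac{s\cosh s-\sinh s}{2\sinh^2s},\qquad Q(\alpha,\beta)=v(\alpha^2+\beta^2)+2c\alpha\beta .
\]

\begin{lemma}\label{lem:mob}
(i) For a smooth periodic $f$, the function $G(a,b,r)=f(b+\Phi_r(x+a))$ satisfies $LG=\mathcal LG$ for $r>0$, where
\[
\mathcal L=\frac{\eps^2}2\partial_a^2+\cos a\,\partial_r+\sin a\,\mathcal K,\qquad \mathcal K=\csch r\,\partial_b-\coth r\,\partial_a .
\]
(ii) We have $0<c\le v/2$, $\ell/3\le v\le\ell/2$, and
\begin{equation}\label{Qode}
\tfrac12\partial_sQ=\tfrac12\alpha^2+(\beta\csch s-\alpha\coth s)(v\alpha+c\beta).
\end{equation}
\end{lemma}
\begin{proof} Given in Appendix \ref{app:mob}. \end{proof}

The operator $\mathcal L$ does not involve the starting point $x$. Replacing $\cos a$ by $1$ and $\sin a$ by $a$ leads to $r=s$ and to a centred Gaussian pair $(A,B)$ with variances $\eps^2v$ and covariance $\eps^2c$. The conditional variance of $B$ given $A$ is $\omega=\eps^2(v-c^2/v)\in[\eta^2/4,\eta^2/2]$. The density of $B+\Phi_r(x+A)$ on the circle is therefore
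\begin{equation}\label{F}
F_s(x,y,r)=\int_{\mathbb R}\varphi_{\eps^2v}(a)\,\WN_\omega\Big(y-\Phi_r(x+a)-\frac cva\Big)\,da .
\end{equation}

\subsection{Approximate transition density to all orders}

On polynomials in $(\alpha,\beta,\zeta)$ let $D=\partial_\alpha+v\alpha+c\beta$. Define operators $\mathcal M_n$, depending only on $s$, by expanding in powers of $\eps$:
\begin{equation}\label{M}
\sum_{n\ge0}\eps^n\mathcal M_n=\zeta\,\frac{\cos(\eps D)-1}{\eps}+\big\{\beta\csch(s+\eps\partial_\zeta)-\alpha\coth(s+\eps\partial_\zeta)\big\}\frac{\sin(\eps D)}{\eps}.
\end{equation}
Set $\Pi_0=1$ and, for $k\ge1$,
\begin{equation}\label{rec}
\Pi_k(s;\alpha,\beta,\zeta)=\sum_{n=1}^k\int_0^s(\mathcal M_n\Pi_{k-n})(u;\alpha_u,\beta,\zeta)\,du,\qquad
\alpha_u=\frac{\alpha\sinh u+\beta\sinh(s-u)}{\sinh s}.
\end{equation}
These polynomials involve neither $x$ nor $\kappa$. For example, $\Pi_1=-\frac\zeta2\int_0^s\{v_u+(v_u\alpha_u+c_u\beta)^2\}\,du$, which equals
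\begin{multline*}
-\frac\zeta8\Big\{2(s\coth s-1)+\frac{\sinh^2s-s^2}{\sinh s}\,\alpha\beta\\
+\frac{s+\sinh s\cosh s-2s^2\coth s}{2\sinh^2s}\,(\alpha^2+\beta^2-2\alpha\beta\cosh s)\Big\}.
\end{multline*}
The approximation of order $m\ge1$ is
\begin{equation}\label{pm}
p^{(m)}_s(x,y)=\sum_{k=0}^{m-1}\eps^k\,\Pi_k(s;\eps\partial_x,-\eps\partial_y,\eps\partial_r)F_s(x,y,r)\Big|_{r=s}.
\end{equation}
The derivatives pass under the integral in \eqref{F}, so one integration suffices for every $m$.

\begin{theorem}\label{thm:exp}
(i) There is an absolute constant $C_0$ such that, for all $m\ge1$, $s>0$, $\kappa>0$ and $x$ with $C_0m^{5/2}\eta\le1$,
\[
\|p-p^{(m)}\|_1+\eta\|p-p^{(m)}\|_\infty+\eta^2\|\partial_y(p-p^{(m)})\|_\infty\le(C_0m^{5/2}\eta)^m .
\]
(ii) The polynomial $\Pi_k$ has degree at most $3k$. Its coefficients are polynomials in $s$, $e^{\pm s}$ and $\csch s$ over $\mathbb Q$.

\noindent(iii) For fixed $m$ and $s$, and $x=\pi/2$, we have $\liminf_{\kappa\to\infty}\eta^{-m}\|p-p^{(m)}\|_1>0$.
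\end{theorem}
\begin{proof} Given in Appendix \ref{app:exp}. \end{proof}

Thus the worst $L^1$ error of $p^{(m)}$ over all times and starting points has exact order $\kappa^{-m/2}$ as $\kappa\to\infty$. A small change to the leading term makes it exact at $t=\infty$. Let
\[
\hat p_s(x,y)=\int_{\mathbb R}\varphi_{\eps^2v}(a)\,g_s\Big(y-\Phi_s(x+a)-\frac cva\Big)\,da,\qquad g_s=(1-\ell)\WN_\omega+\ell\,\vM_{1/\omega}.
\]
This is a positive probability density and needs no normalization.

\begin{theorem}\label{thm:lead}
For all $t,\theta_0,\lambda,\mu,\sigma$,
\[
\|p-\hat p\|_1\le C\min\{\lambda\sigma t^{3/2},\ \kappa,\ \kappa^{-1/2}\}.
\]
For fixed parameters, $\|p-\hat p\|_\infty\to0$ as $t\to0$, and $\hat p\to f_e$ as $t\to\infty$.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:lead}. \end{proof}

\subsection{An error bound free of all parameters}

When $\eta$ is not small we use the classical Fourier recurrence (Risken, 1989). Let $T_N$ be the $N\times N$ tridiagonal matrix with
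\[
(T_N)_{n,n}=-n^2/\kappa,\qquad (T_N)_{n,n-1}=n/2,\qquad (T_N)_{n,n+1}=-n/2 .
\]
Let $\mathbf d$ have entries $e^{\ii nx}-I_n(\kappa)/I_0(\kappa)$, $1\le n\le N$, and put
\[
\check p^{(N)}_s(x,y)=f_e(y)+\frac1\pi\operatorname{Re}\sum_{n=1}^N(e^{sT_N}\mathbf d)_n\,e^{-\ii ny}.
\]
Its error can be bounded in terms of the same parameter $\eta$.

\begin{lemma}\label{lem:four}
For all $N,s,\kappa,x$,
\[
\|p-\check p^{(N)}\|_\infty\le CN^{3/2}(1+\eta^{-2})\exp\{-\min(N,N^2\eta^2)/100\}.
\]
Also $\check p^{(N)}\to f_e$ as $s\to\infty$.
\end{lemma}
\begin{proof} Given in Appendix \ref{app:four}. \end{proof}

The ranges of validity of the two series overlap. We combine them by setting
\begin{equation}\label{qm}
q_m=\begin{cases}
\check p^{(m^4)}&\text{if }\eta>m^{-3},\\
p^{(m)}&\text{if }\eta\le m^{-3}\text{ and }s\le20m+2\log(1+\kappa),\\
f_e&\text{otherwise.}
\end{cases}
\end{equation}
The first case has $m^4$ Fourier modes. The second has $O(m^3)$ derivatives of $F_s$.

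\begin{theorem}\label{thm:main}
There is an absolute constant $m_0$ such that, for all $m\ge m_0$,
\[
\sup_{t,\theta_0,\lambda,\mu,\sigma}\|p-q_m\|_1\le2^{-m}.
\]
For fixed $m\ge m_0$ and fixed parameters, $\|p-q_m\|_\infty=O(t^{(m-1)/2})$ as $t\to0$, and $q_m\to f_e$ as $t\to\infty$.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:main}. \end{proof}

\subsection{Comparison with existing approximations}

In our notation, the normalized approximation $p^{\mathrm{ML}}$ of Majumdar and Laha (2024) is the wrapping of the density on $\mathbb R$ proportional to $e^{-\kappa\Psi_\rho(y)}$, where
\[
\Psi_\rho(y)=\frac{\rho(y-x)^2}{4\sinh\rho s}-\frac{\cos y}{1+e^{-\rho s}},\qquad\rho=\frac{I_1(\kappa)}{I_0(\kappa)}.
\]

\begin{prop}\label{prop:lower}
(i) If $x=\pi/2$ and $s=\frac12\log3$, then $\|p-p^{\mathrm{ML}}\|_1\to2$ as $\kappa\to\infty$.

\noindent(ii) If $x=\pi$ and $s=\log(1/\eps)$, then the $L^1$ distance from $p$ to the set of all wrapped normal and von Mises densities stays bounded away from zero as $\kappa\to\infty$.

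\noindent(iii) If $x=0$, then every trigonometric polynomial of degree $N$ is at $L^1$ distance at least $1-C(N+1)\eta$ from $p$.
\end{prop}
\begin{proof} Given in Appendix \ref{app:lower}. \end{proof}

In the setting of (i), the Hellinger distance between $p$ and $p^{\mathrm{ML}}$ tends to one. Part (ii) covers the wrapped Euler and local linearization schemes, however their means and variances are chosen. Part (iii) shows that Fourier series alone cannot give Theorem \ref{thm:main}.

\section{Estimation of Circular Diffusions}\label{sec:est}

A likelihood must be positive, and $q_m$ need not be. We correct this with a standard consequence of Girsanov's theorem (see Downes, 2009). Let
\[
p^\circ=e^{\kappa(\cos y-\cos x)/2}\,\WN_{\eps^2s}(y-x).
\]
Then $p/p^\circ$ is the expectation of $\exp\int_0^s(\frac12\cos Z_u-\frac\kappa4\sin^2Z_u)\,du$ over a circular Brownian bridge $Z$ from $x$ to $y$. Hence
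\begin{equation}\label{env}
e^{-(2+\kappa)s/4}p^\circ\le p\le e^{s/2}p^\circ .
\end{equation}
At each $y$, replace $q_m$ by the nearest point of this interval. Normalize the result to a probability density $\bar q_m$.

Suppose the process is observed at arbitrary fixed times $t_0<\dots<t_n$. Let $\mathsf L$ be the exact likelihood of $(\lambda,\mu,\sigma)$ given $\theta_{t_0}$, and let $\mathsf L_m$ be the likelihood formed from $\bar q_m$.

\begin{theorem}\label{thm:est}
Let $m\ge m_0$. Then $|\log(\bar q_m/p)|\le(2+\kappa/2)\lambda t$ everywhere, and
\[
\sup_{\lambda,\mu,\sigma}\E_{\lambda,\mu,\sigma}\Big|\frac{\mathsf L_m(\lambda,\mu,\sigma)}{\mathsf L(\lambda,\mu,\sigma)}-1\Big|\le n2^{1-m}.
\]
For any proper prior, the $L^1$ distance between the posteriors computed from $\mathsf L$ and from $\mathsf L_m$ has prior predictive expectation at most $n2^{2-m}$.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:est}. \end{proof}

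An order $m$ proportional to $\log n$ therefore suffices, with no compactness assumption on the parameters and no condition on the sampling intervals. A measurable map cannot increase total variation, so the $L^1$ bounds also hold for the law of the correlation $\cos\theta_t$ in the model of Majumdar and Laha (2024).

\section{Conclusion}\label{sec:conc}

We expanded the transition density of the von Mises process about a M\"obius map placed between two Gaussian rotations. The remainder is controlled at every order, time and starting point. Together with a Fourier series, this gives an error bound that is the same for every von Mises process.

We have not computed the absolute constants or tested the formulas numerically, and we do not claim that the exponents $5/2$ and $4$ are optimal. Our count of terms excludes the cost of the quadrature and of the matrix exponential. A relative error bound that is uniform in $\kappa$ in the far tails remains open.

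\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A\"it-Sahalia, Y. (2002). Maximum likelihood estimation of discretely sampled diffusions: a closed-form approximation approach. \emph{Econometrica} 70, 223--262.
\item Alexandrov, A. (2026). Fate of Arnold tongues and canards in M\"obius systems with noise. arXiv:2610.26354.
\item Baker, J., Chigansky, P., Hamza, K. and Klebaner, F. C. (2018). Persistence of small noise and random initial conditions. arXiv:1802.06231.
\item Bakhtin, Y. (2008). Exit asymptotics for small diffusion about an unstable equilibrium. \emph{Stochastic Process. Appl.} 118. arXiv:math/0701569.
\item Bansal, D., Goud, M. and Majumdar, S. (2026). A stochastic correlation extension of the Vasicek credit risk model. arXiv:2603.01109.
\item Davies, E. B. (1989). \emph{Heat Kernels and Spectral Theory}. Cambridge University Press.
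\item Dixmier, J. (1996). \emph{Enveloping Algebras}. American Mathematical Society.
\item Downes, A. N. (2009). Bounds for the transition density of time-homogeneous diffusion processes. \emph{Statist. Probab. Lett.} 79. arXiv:0807.4586.
\item Garc\'ia-Portugu\'es, E. and S{\o}rensen, M. (2025). A family of toroidal diffusions with exact likelihood inference. \emph{Biometrika}.
\item Garc\'ia-Portugu\'es, E., S{\o}rensen, M., Mardia, K. V. and Hamelryck, T. (2019). Langevin diffusions on the torus: estimation and applications. \emph{Stat. Comput.} 29, 1--22.
\item Iguchi, Y. and Beskos, A. (2025). A closed-form transition density expansion for elliptic and hypo-elliptic SDEs. arXiv:2502.07047.
\item Kent, J. T. (1975). Discussion of Professor Mardia's paper. \emph{J. R. Stat. Soc. B} 37, 371--393.
\item Kent, J. T. (1978). Time-reversible diffusions. \emph{Adv. Appl. Probab.} 10, 819--835.
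\item Li, C. (2013). Maximum-likelihood estimation for diffusion processes via closed-form density expansions. \emph{Ann. Statist.} 41. arXiv:1308.2764.
\item Majumdar, S. and Laha, A. K. (2024). Diffusion on the circle and a stochastic correlation model. arXiv:2412.06343.
\item Mardia, K. V. and Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.
\item Martin, R. J., Craster, R. V., Pannier, A. and Kearney, M. J. (2019). Analytical approximation to the multidimensional Fokker--Planck equation with steady state. \emph{J. Phys. A} 52, 085002.
\item Marvel, S. A., Mirollo, R. E. and Strogatz, S. H. (2009). Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action. \emph{Chaos} 19, 043104.
\item Risken, H. (1989). \emph{The Fokker--Planck Equation}, 2nd ed. Springer.
\item Suzuki, M. (1976). Scaling theory of non-equilibrium systems near the instability point. I. \emph{Prog. Theor. Phys.} 56, 77--94.
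\item Watanabe, S. (1987). Analysis of Wiener functionals (Malliavin calculus) and its applications to heat kernels. \emph{Ann. Probab.} 15, 1--39.
\end{list}}

\appendix

\section{Proof of Lemma \ref{lem:mob}}\label{app:mob}

By \eqref{flow},
\begin{equation}\label{Gid}
\partial_xG=\partial_aG,\qquad\partial_rG=-\sin(x+a)\,\partial_aG,\qquad\mathcal KG=\cos(x+a)\,\partial_aG .
\end{equation}
Part (i) follows from $-\sin x=-\cos a\sin(x+a)+\sin a\cos(x+a)$.

The numerators of $c$ and $v$ have coefficients $2k$ and $4^k$ at $s^{2k+1}/(2k+1)!$, $k\ge1$. Hence $0<c\le v/2$. The inequality $v\le\ell/2$ is equivalent to $\sinh s\le s\cosh s$. The inequality $v\ge\ell/3$ follows from
\[
v\sinh^2s=\int_0^s\sinh^2u\,du\ge\frac1{\cosh s}\int_0^s\sinh^2u\cosh u\,du .
\]
Differentiation gives $v'=1-2v\coth s=2c\csch s$ and $c'=v\csch s-c\coth s$, which is \eqref{Qode}.\qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

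We show that a truncation of the series nearly solves the backward equation, with a residual that is integrable over all time.

\subsection{Size of the coefficients}

For $n\ge1$, the operator $\mathcal M_n$ is a signed sum of
\begin{equation}\label{terms}
\frac{\zeta D^{n+1}}{(n+1)!}\ \ (n\text{ odd}),\qquad
\frac{\beta\csch^{(j)}s-\alpha\coth^{(j)}s}{j!}\,\frac{D^h}{h!}\,\partial_\zeta^j\ \ (j+h=n+1,\ h\text{ odd}).
\end{equation}
It raises the total degree by at most $n+2\le3n$ and the degree in $\zeta$ by at most one. Thus $\deg\Pi_k\le3k$ and $\deg_\zeta\Pi_k\le k$.

Fix an integer $M\ge4$ and put $\vartheta=e^{-s/(20M)}$. For a monomial $\mathfrak m=\alpha^i\beta^{i'}\zeta^j$ of degree $d$, define
\[
\|\mathfrak m\|_{(s)}=\sqrt{d!}\;\ell^{-d/2}(\vartheta/\ell)^j .
\]
For $\Pi=\sum\pi_{\mathfrak m}\mathfrak m$, let $\|\Pi\|_{(s)}=\sum|\pi_{\mathfrak m}|\,\|\mathfrak m\|_{(s)}$. For a fixed polynomial this norm is non-increasing in $s$. We shall use
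\begin{equation}\label{int}
\int_0^s\ell_u^{k/2-1}(\vartheta_u+e^{u-s})\,du\le CM\ell_s^{k/2}\qquad(k\ge1).
\end{equation}
To see this, reduce to $k=1$ using $\ell_u\le\ell_s$, and note that $\ell_u$ is comparable to $\min(u,1)$.

Write $\coth=1+(\coth-1)$ in \eqref{terms}. Let $\mathcal M_n'$ be the contribution of the constant $1$, which is $\pm\alpha D^{n+1}/(n+1)!$ or zero. Let $\mathcal M_n''=\mathcal M_n-\mathcal M_n'$.

\begin{lemma}\label{lem:coef}
If $\deg\Pi\le3M$ and $\deg_\zeta\Pi\le M$, then for every $n\ge1$,
\begin{equation}\label{Mbound}
\|\mathcal M_n'\Pi\|_{(s)}+\vartheta^{-1}\|\mathcal M_n''\Pi\|_{(s)}\le C^nM^{n/2+1}\ell^{n/2-1}\|\Pi\|_{(s)} .
\end{equation}
For $k\le M$ the integrals \eqref{rec} converge, and $\|\Pi_k(s)\|_{(s)}\le(CM^{5/2}\sqrt\ell)^k$.
\end{lemma}

\begin{proof}
On polynomials of degree at most $d$, the following operator norms are at most $\sqrt{d+1}$ times the factor shown:
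\[
\begin{array}{c|cccc}
\text{operator}&\text{multiplication by }\alpha\text{ or }\beta&\text{multiplication by }\zeta&\partial_\alpha&\partial_\zeta\\\hline
\text{factor}&\ell^{-1/2}&\vartheta\ell^{-3/2}&\ell^{1/2}&\vartheta^{-1}\ell^{3/2}
\end{array}
\]
Since $v+c\le\ell$, the factor for $D$ is $2\ell^{1/2}$. For $D^h/h!$ followed by one multiplication, the square roots contribute
\[
\frac{\sqrt{(d+1)\cdots(d+h+1)}}{h!}\le(d+1)^{(h+1)/2}\frac{\sqrt{(h+1)!}}{h!}\le2(d+1)^{(h+1)/2}.
\]
This proves the required bounds for $\mathcal M_n'$ and for the first term of \eqref{terms}.

Cauchy's estimate on the disc $|z-s|\le\ell/2$ gives
\[
\frac{|\csch^{(j)}s|+|(\coth-1)^{(j)}(s)|}{j!}\le(C/\ell)^{j+1}e^{-s}.
\]
Each remaining term is therefore bounded by $C^nM^{n/2+1}e^{-s}\vartheta^{-j}\|\Pi\|_{(s)}$ times $\ell$ to the power
\[
-\tfrac12-(j+1)+\tfrac h2+\tfrac{3j}2=\tfrac n2-1.
\]
Only $j\le M$ contributes, and then $e^{-s}\vartheta^{-j}\le\vartheta$. Summing the terms proves \eqref{Mbound}.

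The two coefficients of $\alpha_u$ are non-negative, and their sum is at most $\min(1,e^{-u}+e^{u-s})$. Hence substituting $\alpha_u$ for $\alpha$ does not increase the norm. On multiples of $\alpha$, such as $\mathcal M_n'\Pi$, it multiplies the norm by at most $\vartheta_u+e^{u-s}$. Let $\varrho_k=\sup_s\ell^{-k/2}\|\Pi_k(s)\|_{(s)}$. By induction, \eqref{Mbound}, \eqref{int} and the monotonicity of the norm show that the integrals converge and that
\[
\varrho_k\le\sum_{n=1}^kC^nM^{n/2+2}\varrho_{k-n}\le\sum_{n=1}^k(CM^{5/2})^n\varrho_{k-n}.
\]
As $\varrho_0=1$, this gives $\varrho_k\le(2CM^{5/2})^k$.
\end{proof}

In particular, for $k\ge1$ all coefficients of $\Pi_k$ tend to zero as $s\to0$.

\subsection{The residual}

Let $G(a,b,r)$ be smooth and bounded with all its derivatives, locally uniformly in $r>0$. For a polynomial $\Pi$ write
\[
[\Pi]G=\E\big[(\Pi(\eps\partial_a,\eps\partial_b,\eps\partial_r)G)(A,B,s)\big],\qquad
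\langle\Pi\rangle=\Pi(\eps\partial_x,-\eps\partial_y,\eps\partial_r)F_s\big|_{r=s}.
\]
For $G$ as in Lemma \ref{lem:mob}, we have $[\Pi]G=\int\langle\Pi\rangle f\,dy$. Leibniz's rule, Gaussian integration by parts and differentiation in the covariance give
\begin{gather*}
[\Pi](aG)=[\eps D\Pi]G,\qquad[\Pi](\phi(r)G)=[\phi(s+\eps\partial_\zeta)\Pi]G,\\
\frac d{ds}[\Pi]G=\big[\partial_s\Pi+\tfrac12(\partial_sQ)\Pi+\eps^{-1}\zeta\Pi\big]G ,
\end{gather*}
where $\phi$ is any smooth function. The first rule may be applied term by term to the series of $\sin a$ and $\cos a$, because $\E e^{|A|}<\infty$. Using \eqref{M} and \eqref{Qode}, we obtain
\[
[\Pi]\mathcal LG-\frac d{ds}[\Pi]G=-[\mathcal T\Pi]G+\sum_{n\ge1}\eps^n[\mathcal M_n\Pi]G,\qquad
\mathcal T=\partial_s+(\alpha\coth s-\beta\csch s)\partial_\alpha .
\]
In the coordinate $\xi=(\alpha-\beta\cosh s)/\sinh s$ we have $\mathcal T=\partial_s$ and $\alpha_u=\beta\cosh u+\xi\sinh u$. So \eqref{rec} gives $\mathcal T\Pi_k=\sum_{n=1}^k\mathcal M_n\Pi_{k-n}$. Consequently, for any $M\ge1$,
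\begin{equation}\label{res}
\sum_{k<M}\eps^k\Big([\Pi_k]\mathcal LG-\frac d{ds}[\Pi_k]G\Big)=\sum_{k<M}\ \sum_{n\ge M-k}\eps^{k+n}[\mathcal M_n\Pi_k]G .
\end{equation}

Take $G$ as in Lemma \ref{lem:mob}, and denote the right side by $R_sf(x)$. The function $w_s(x)=\int p^{(M)}_s(x,y)f(y)\,dy$ satisfies $(L-\partial_s)w_s=R_sf$, and $w_s\to f$ uniformly as $s\to0$. Differentiating $P_{s-u}w_u$ in $u$ gives
\begin{equation}\label{duh}
\int(p_s-p_s^{(M)})f\,dy=\int_0^sP_{s-u}(R_uf)\,du .
\end{equation}
The operator $P_{s-u}$ only averages over $x$. Hence any bound in $y$ on the kernel of $R_u$ that is uniform in $x$ can be integrated to bound $p-p^{(M)}$.

\subsection{Kernels of monomials}

Put $|g|_s=\|g\|_1+\eta\|g'\|_1+\eta^2\|g''\|_1$.

\begin{lemma}\label{lem:mono}
Let $\eta\sqrt M\le1$, and let $\mathfrak m=\alpha^i\beta^{i'}\zeta^j$ have degree $d$, with $j\le M$. With $\Lambda_d=C^{d+1}\sqrt{d!}\,\ell^{-d/2}$, the following hold for all $x$.

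(a) $|\langle\mathfrak m\rangle|_s\le\Lambda_d$.

(b) $|\langle\mathfrak m\rangle-g_{\mathfrak m}|_s\le\Lambda_de^{-s/2}\eta^{-2}$, where $g_{\mathfrak m}$ does not depend on $x$ and is zero if $i+j\ge1$.

(c) $|\langle\mathfrak m\rangle|_s\le\Lambda_de^{-s/10}$ if $j\ge1$.
\end{lemma}

\begin{proof}
Since $\eta\partial_y\langle\mathfrak m\rangle=-\sqrt\ell\,\langle\beta\mathfrak m\rangle$, it is enough to prove the bounds in $L^1$ and then enlarge $C$. The functions $g_{\mathfrak m}$ chosen below satisfy the same relation.

Let $\gamma$ be the density of $(A,B)$, and put $z=x+a$. By \eqref{Gid}, $\partial_r^jG=(-\sin z\,\partial_z)^jG$. Integration by parts gives
\begin{gather*}
\int\langle\mathfrak m\rangle f\,dy=\iint V(z,b)f(b+\Phi_s(z))\,dz\,db,\\
V=\eps^d(\partial_z\circ\sin z)^j(-\partial_z)^i(-\partial_b)^{i'}\gamma(z-x,b).
\end{gather*}
Let $\Gamma(z,b)=\eta^{-2}\exp\{-((z-x)^2+b^2)/(3\eta^2)\}$. The covariance matrix of $(A,B)$ has eigenvalues in $[\eta^2/6,3\eta^2/4]$. Thus, for real $z,b$ and complex $z',b'$,
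\[
|\gamma(z+z'-x,b+b')|\le C\,\Gamma(z,b)\exp\{C(|z'|^2+|b'|^2)/\eta^2\}.
\]
Start at any complex point whose coordinates are within $\eta$ of $(z,b)$, and apply Cauchy's estimate with radius $\eta/\sqrt d$ to each of the $d$ derivatives in $V$. The total displacement is at most $\eta(1+\sqrt d)$. The sines are evaluated only where $|\operatorname{Im}z|\le\eta+\eta\sqrt j\le2$. At such a point we therefore have $|V|\le C^{d+1}(\eps\sqrt d/\eta)^d\,\Gamma(z,b)$. Since $\eps/\eta=\ell^{-1/2}$ and $d^d\le e^dd!$, one more Cauchy estimate gives, at real points,
\begin{equation}\label{V}
|V|+\eta|\partial_zV|+\eta|\partial_bV|\le\Lambda_d\Gamma .
\end{equation}
Integrating proves (a).

For (b), let $g_{\mathfrak m}$ be the wrapping of $b\mapsto\int V(z,b)\,dz$. It does not depend on $x$, and it vanishes when $V$ is a derivative in $z$. Let $\Delta(z)$ be the distance from $\Phi_s(z)$ to $2\pi\mathbb Z$. Then $\Delta(z)\le C(e^{-s}|\tan(z/2)|)^{1/2}$, so its integral over a period is at most $Ce^{-s/2}$. Translating in $b$ and using $\eta\le1$, we get
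\[
\|\langle\mathfrak m\rangle-g_{\mathfrak m}\|_1\le\iint\Delta(z)|\partial_bV|\le C\Lambda_d\eta^{-2}\int\Delta(z)e^{-(z-x)^2/3}\,dz\le C\Lambda_d\eta^{-2}e^{-s/2}.
\]

For (c), write $V=\eps\partial_z(\sin z\,V_1)$, where $V_1$ corresponds to $\mathfrak m/\zeta$. Note that $\eps\Lambda_{d-1}\le\eta\Lambda_d$. Expanding the derivative and applying \eqref{V} to $V_1$ gives
\[
\|\langle\mathfrak m\rangle\|_1\le C\Lambda_d(\eta+|\sin x|).
\]
Alternatively, integrate by parts in $z$, use $\sin z\,\Phi_s'(z)=\sin\Phi_s(z)$, and integrate by parts in $b$. This replaces $V$ by $\eps\sin\Phi_s(z)\,\partial_bV_1$ and gives
\[
\|\langle\mathfrak m\rangle\|_1\le\Lambda_d\iint|\sin\Phi_s(z)|\,\Gamma .
\]
By \eqref{flow}, $|\sin z\sin\Phi_s(z)|\le\sin^2z/(e^s\cos^2(z/2))\le4e^{-s}$. Therefore
\[
(\eta+|\sin x|)\,|\sin\Phi_s(z)|\le\eta+|z-x|+4e^{-s}.
\]
Multiplying the two bounds yields $\|\langle\mathfrak m\rangle\|_1\le C\Lambda_d(\eta+e^{-s})^{1/2}$. This proves (c) when $\eta\le e^{-s/5}$. When $\eta>e^{-s/5}$, (c) follows from (b).
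\end{proof}

\subsection{The error bound}

Take $M=m+3\le4m$. If $C_0$ is large, the hypothesis of (i) implies $\eta_u\sqrt M\le1$ for all $u\le s$. Let $\deg\Pi\le d$ and $\deg_\zeta\Pi\le M$. Since $e^{-s/10}\le\vartheta^{j+1}$ for $j\le M$, Lemma \ref{lem:mono} gives
\begin{equation}\label{cost}
|\langle\Pi\rangle|_s\le C^{d+1}\|\Pi\|_{(s)},\qquad
|\langle\Pi\rangle|_s\le C^{d+1}\vartheta\eta^{-1}\|\Pi\|_{(s)}\quad\text{if $\alpha$ divides }\Pi .
\end{equation}
For monomials with $j=0$, the second bound is the geometric mean of (a) and (b).

Apply the first bound to $\mathcal M_n''\Pi_k$ and the second to $\mathcal M_n'\Pi_k$, for $k<M$. These polynomials have degree at most $3(k+n)$ and degree at most $M$ in $\zeta$. With Lemma \ref{lem:coef} we obtain
\[
\eps^{k+n}|\langle\mathcal M_n\Pi_k\rangle|_u\le\frac{\vartheta_u}{\ell_u\eta_u}(C_1M^{5/2}\eta_u)^{k+n}
\]
for an absolute constant $C_1$. Choose $C_0$ so large that $C_1M^{5/2}\eta_s\le1/2$. Summing the geometric series in \eqref{res} shows that the kernel of $R_u$ satisfies, for every $x$,
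\[
|R_u(x,\cdot)|_u\le\frac{2M\vartheta_u}{\ell_u\eta_u}(C_1M^{5/2}\eta_u)^M .
\]
Now $|g|_s\le(\eta_s/\eta_u)^2|g|_u$ for $u\le s$. By \eqref{duh} and \eqref{int},
\[
|p-p^{(M)}|_s\le2M(C_1M^{5/2})^M\eta_s^2\int_0^s\eta_u^m\ell_u^{-1}\vartheta_u\,du\le CM^2(C_1M^{5/2})^M\eta_s^{m+2}.
\]
This is at most $(Cm^{5/2}\eta)^m$, because any fixed power of $M$ is at most $C^m$. By \eqref{cost} and Lemma \ref{lem:coef}, the three terms of $p^{(M)}-p^{(m)}$ obey a bound of the same form. Finally $\|g\|_\infty\le\|g\|_1+\|g'\|_1$ on the circle. Enlarging $C_0$ proves (i).

\subsection{Closed form of the coefficients}

Let $\mathcal A=\mathbb Q[s,e^{\pm s},\csch s]$. Consider the formal power series in $\eps$
\[
\chi=e^{\eps^2Q(\alpha,\beta)/2}\sum_{k\ge0}\eps^k\Pi_k(s;\eps\alpha,\eps\beta,\eps\zeta).
\]
Since $v,c\in\mathcal A$, it suffices to show that every coefficient of $\chi$ lies in $\mathcal A$.

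The vector fields $J=\partial_x$, $H=-\sin x\,\partial_x$ and $K=\cos x\,\partial_x$ span $\mathfrak{sl}_2(\mathbb R)$, with $[H,J]=K$, $[H,K]=J$ and $[J,K]=H$. In any finite-dimensional representation,
\[
e^{-aJ}He^{aJ}=\cos a\,H+\sin a\,K,\qquad e^{rH}Je^{-rH}=J_r:=\cosh r\,J+\sinh r\,K .
\]
Hence $G=e^{aJ}e^{rH}e^{bJ}$, which is periodic in $a$ and $b$, satisfies $\mathcal LG=(\frac{\eps^2}2J^2+H)G$.

Let $U_s$ be the image of $\chi$ under the linear map $\alpha^i\beta^{i'}\zeta^j\mapsto J^iH^jJ_s^{i'}$. The Taylor series in $\eps$ of $\sum_k\eps^k[\Pi_k]G$ is $U_se^{sH}$. By \eqref{res}, it solves $Y'=(\frac{\eps^2}2J^2+H)Y$, and it tends coefficientwise to the identity as $s\to0$. Solving order by order gives
\[
U_s=\sum_{n\ge0}\Big(\frac{\eps^2}2\Big)^n\int_{0<u_1<\dots<u_n<s}J_{u_1}^2\cdots J_{u_n}^2\,du_1\cdots du_n .
\]
An element of the enveloping algebra that vanishes in every finite-dimensional representation is zero (Dixmier, 1996, Section 2.5). So the identity holds in that algebra.

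Each integral is a noncommutative polynomial in $J$ and $K$ over $\mathbb Q[s,e^{\pm s}]$. Substitute $K=(J_s-\cosh s\,J)\csch s$ and put the factors in the order $J,H,J_s$. The structure constants of this basis lie in $\mathcal A$, so the resulting coefficients do too. By the Poincar\'e--Birkhoff--Witt theorem the ordered monomials are linearly independent. These coefficients are therefore those of $\chi$, which proves (ii).

\subsection{Exactness of the order}

Let $\Theta=-\frac\zeta2\int_0^s(v_u\alpha_u+c_u\beta)^2du$ be the cubic part of $\Pi_1$. In \eqref{rec}, terms of degree $3k$ arise only from multiplying the top-degree part of $\Pi_{k-1}$ by $-\frac\zeta2(v\alpha+c\beta)^2=\mathcal T\Theta$. By induction, the part of $\Pi_k$ of degree $3k$ is $\Theta^k/k!$.

Fix $\tau\in\mathbb R$, and take $f(y)=e^{\ii\nu(y-\Phi_s(x))}$ with $\nu=\lfloor\tau/\eps\rfloor$. As $\eps\to0$, dominated convergence gives
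\[
\int\langle\Pi_m\rangle f\,dy\to\Pi_m\big(s;\ii\tau\Phi_s'(x),\ii\tau,-\ii\tau\sin\Phi_s(x)\big)\,e^{-\tau^2Q(\Phi_s'(x),1)/2}.
\]
For $x=\pi/2$ we have $\Theta(\Phi_s'(x),1,-\sin\Phi_s(x))>0$, so the limit is non-zero for some $\tau$. Thus $\liminf\|\langle\Pi_m\rangle\|_1>0$. By (i), $p-p^{(m)}=\eps^m\langle\Pi_m\rangle+O(\eps^{m+1})$ in $L^1$. This proves (iii).\qed

\section{Proof of Theorem \ref{thm:lead}}\label{app:lead}

We first prove the bounds for the probability density $p^{(1)}=F_s(x,y,s)$. Theorem \ref{thm:exp} gives $\|p-p^{(1)}\|_1\le2C_0\eta\le C\kappa^{-1/2}$, the bound being trivial when $C_0\eta>1$.

For $M=1$, and with no restriction on $\eta$, the residual in \eqref{duh} is
\[
R_uf=\E[(\cos A-1)\partial_rG+(\sin A-A)\mathcal KG]=\E[\psi(A)\partial_aG],\qquad\psi(a)=\int_0^ah\sin(x+h)\,dh,
\]
by \eqref{Gid}. Here $|\psi|\le a^2/2$ and $|\psi'|\le|a|$, so $|\partial_a(\psi\gamma)|\le C\eta_u\Gamma$. Integration by parts in $a$ gives $\|R_u(x,\cdot)\|_1\le C\eta_u$, and $\|R_u(x,\cdot)\|_\infty\le C$ when $\eta_u\le1$. Hence
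\[
\|p-p^{(1)}\|_1\le C\eps s^{3/2}=C\lambda\sigma t^{3/2},\qquad\|p-p^{(1)}\|_\infty\le Cs\quad(\eta\le1).
\]

For the bound $C\kappa$ we may assume $\kappa\le1$. For $u\le1$, write $\partial_aG=\Phi_u'(x+a)\partial_bG$, where $\Phi_u'\le e$, and condition on $A$. Since $\E|\psi(A)|\le\omega_u$ and $\omega_u\ge u/(3\kappa)$,
\[
\|R_u(x,\cdot)\|_1\le e\,\omega_u\|\WN_{\omega_u}'\|_1\le2e\,\omega_u\sum_{n\ge1}ne^{-n^2\omega_u/2}\le Ce^{-u/(12\kappa)}.
\]
So $\|p-p^{(1)}\|_1\le C\kappa$ for $s\le1$. For $s\ge1$ we have $\omega\ge1/(3\kappa)$, so $p^{(1)}_s$ is within $C\kappa$ of the uniform density. The same then holds for $p_1(x,\cdot)$ for every $x$, and by the Markov property for $p_s(x,\cdot)$. This gives the bound for all $s$.

It remains to compare $\hat p$ with $p^{(1)}$. For $|b|\le\pi$,
\[
0\le e^{(\cos b-1)/\omega}-e^{-b^2/(2\omega)}\le\frac{b^4}{24\omega}e^{-2b^2/(\pi^2\omega)} .
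\]
This gives $\|\WN_\omega-\vM_{1/\omega}\|_1\le C\omega$ for $\omega\le1$. For $\omega\ge1$, both densities are within $C/\omega$ of the uniform density. Therefore
\[
\|\hat p-p^{(1)}\|_1\le C\ell\min(\eta,\eta^{-2})\le C\min(\eps s^{3/2},\eps,\kappa).
\]
For $\eta\le1$ we also have $\|\hat p-p^{(1)}\|_\infty\le C\ell/\eta$, which tends to zero with $t$.

As $s\to\infty$, we have $v\to\frac12$, $c\to0$, $\ell\to1$ and $\omega\to1/\kappa$. Moreover $\Phi_s(z)\to0$ modulo $2\pi$ for almost every $z$. Dominated convergence gives $\hat p\to f_e$.\qed

\section{Proof of Lemma \ref{lem:four}}\label{app:four}

Let $d_n(u)=\E_xe^{\ii nX_u}-I_n(\kappa)/I_0(\kappa)$, so that $p=f_e+\pi^{-1}\operatorname{Re}\sum_{n\ge1}d_n(s)e^{-\ii ny}$. Applying $L$ to $e^{\ii nx}$ and using the stationarity of $f_e$ gives
\[
d_n'=-\frac{n^2}\kappa d_n+\frac n2(d_{n-1}-d_{n+1}),\qquad d_0=0,\qquad|d_n|\le2 .
\]
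Fix $s$, and put $u_1=\ell_s/8$, $\eta=\eta_s$ and $\delta=\min(1,N\eta^2)/100$.

We first bound the high modes. For real $h$, the process $X_u+hu/u_1$ has the additional drift $b_h(u,z)=h/u_1+\sin z-\sin(z-hu/u_1)$. By Girsanov's theorem,
\[
e^{\ii nh}\,\E_xe^{\ii nX_{u_1}}=\E_x\Big[e^{\ii nX_{u_1}}\exp\Big(\frac1\eps\int_0^{u_1}b_h(u,X_u)\,dW_u-\frac1{2\eps^2}\int_0^{u_1}b_h(u,X_u)^2du\Big)\Big].
\]
Both sides are entire in $h$, since $b_h$ is entire and locally bounded in $h$, uniformly in $(u,z)$. Take $h=-\ii\tau$ with $0\le\tau\le1$, so that $|\operatorname{Im}b_h|\le2\tau/u_1$. The modulus of the last exponential is a random variable of mean one times $\exp\{\int(\operatorname{Im}b_h)^2du/(2\eps^2)\}$. Hence
\[
|\E_xe^{\ii nX_{u_1}}|\le\exp(-n\tau+16\tau^2/\eta^2).
\]
Choose $\tau=\min(1,n\eta^2/32)$. The bound is uniform in $x$, so it also holds at later times and under $f_e$. We obtain
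\begin{equation}\label{high}
|d_n(u)|\le2e^{-n\delta}\qquad(n\ge N,\ u\ge u_1).
\end{equation}

Next divide the $n$th coordinate by $\sqrt n$. This turns $T_N$ into a matrix $\tilde T$, the sum of $\operatorname{diag}(-n^2/\kappa)$ and a skew-symmetric tridiagonal matrix with entries $\pm\frac12\sqrt{n(n+1)}$. Thus $\|e^{u\tilde T}\|\le e^{-u/\kappa}$ in the Euclidean norm, which shows that $\check p^{(N)}\to f_e$.

Let $g(u)$ be the last column of $e^{u\tilde T}$. We use exponential weights, as in Davies (1989). Conjugating $\tilde T$ by $\operatorname{diag}(e^{N-n})$ leaves an off-diagonal part of norm at most $2N$. So the vector $(e^{N-n}g_n(u))_n$ has norm at most $e^{2Nu}$, and $\sum_{n\le N/2}g_n(u)^2\le e^{-N/2}$ for $u\le1/8$. On this interval,
\[
\frac d{du}\|g\|^2=-\frac2\kappa\sum_nn^2g_n^2\le-\frac{N^2}{2\kappa}\big(\|g\|^2-e^{-N/2}\big).
\]
It follows that $\|g(u_1)\|^2\le e^{-N^2\eta^2/32}+e^{-N/2}$, and hence
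\begin{equation}\label{col}
\|g(u)\|\le2e^{-N\delta}e^{-(u-u_1)/\kappa}\qquad(u\ge u_1).
\end{equation}

The rescaled error in the first $N$ modes equals $-\frac{\sqrt N}2\int_0^sd_{N+1}(s-u)g(u)\,du$. For $u\le u_1$ we have $s-u\ge u_1$ and use \eqref{high}. For $u\ge u_1$ we use \eqref{col}. The norm of this error is therefore at most $\sqrt N(1+2\kappa)e^{-N\delta}$. By Cauchy--Schwarz, the absolute errors in the first $N$ modes sum to at most $N$ times this bound. By \eqref{high}, the omitted modes sum to at most $2e^{-N\delta}/\delta$. The lemma follows because $\kappa\le2\eta^{-2}$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In the first case of \eqref{qm}, Lemma \ref{lem:four} bounds the error by $Cm^{12}e^{-m^2/100}$. In the other two cases, Theorem \ref{thm:exp} gives $\|p-p^{(m)}\|_1\le(C_0/\sqrt m)^m$ for every $x$, provided $m\ge C_0^2$.

In the third case, $\eta^{-2}\le\kappa$, so both $e^{-s/20}$ and $e^{-s/2}\eta^{-2}$ are at most $e^{-m}$. Take $M=m+3$. Apply Lemma \ref{lem:mono}(b) to the monomials of $\Pi_k$ with $j=0$. Apply Lemma \ref{lem:mono}(c) to the others, for which $e^{-s/10}\le e^{-s/20}\vartheta^j$. With Lemma \ref{lem:coef}, this gives for all $x,x'$ and large $m$
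\[
\|p^{(m)}_s(x,\cdot)-p^{(m)}_s(x',\cdot)\|_1\le Ce^{-m}\sum_{k<m}(Cm^{5/2}\eta)^k\le Ce^{-m}.
\]
Since $f_e=\int f_e(x')p_s(x',\cdot)\,dx'$, we get $\|p-f_e\|_1\le Ce^{-m}+2(C_0/\sqrt m)^m$.

All three bounds are at most $2^{-m}$ once $m$ exceeds an absolute constant. For fixed parameters and small $t$, the second case applies, and Theorem \ref{thm:exp} gives $\|p-q_m\|_\infty=O(\eta^{m-1})$. For large $t$, the first or third case applies, so $q_m\to f_e$.\qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

By Appendix \ref{app:lead}, $p$ is within $C\eta$ in $L^1$ of the law of $B+\Phi_s(x+A)$.

(i) As $\kappa\to\infty$, this law concentrates at $\Phi_s(\pi/2)=\pi/3$. Since $\rho\to1$, Laplace's principle shows that $p^{\mathrm{ML}}$ concentrates on the finite set of minimizers of $\Psi_1$, taken modulo $2\pi$. These satisfy $y+(e^s-1)\sin y=x$. A solution of the form $y=\pi/3+2\pi\nu$, $\nu\in\mathbb Z$, would require $(3-\sqrt3)/2=\pi/6-2\pi\nu$, which is false. So the two laws concentrate near disjoint finite sets.

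(ii) Here $\tan(\Phi_s(\pi+A)/2)=-\eps\cot(A/2)$ and $B\to0$ in probability. Hence $p$ converges weakly to the law of $2\arctan(2\sqrt2/Z)$, where $Z$ is standard normal. This law has a density, which tends to zero at $y=0$. A weak limit of wrapped normal or von Mises laws is either a point mass or has a density bounded below by a positive constant. So no subsequence of the distances can tend to zero.

(iii) The flow does not increase the distance to $2\pi\mathbb Z$. Thus
\[
\big|\E_0e^{\ii(N+1)X_s}\big|\ge1-(N+1)\E(|A|+|B|)-C\eta\ge1-C(N+1)\eta .
\]
The corresponding Fourier coefficient of a trigonometric polynomial of degree $N$ is zero.\qed

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

The interval \eqref{env} contains $p$, so moving $q_m$ into it cannot increase $|p-q_m|$ at any point. Normalization at most doubles the $L^1$ error. Hence $\|p-\bar q_m\|_1\le2^{1-m}$.

The endpoints of the interval have ratio $e^{(1+\kappa/4)s}$. So the ratio to $p$ before normalization, and also the normalizing constant, lie between $e^{-(1+\kappa/4)s}$ and $e^{(1+\kappa/4)s}$. This proves the first claim.

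Replacing the $n$ transition densities one at a time gives $\int|\mathsf L_m-\mathsf L|\le n2^{1-m}$, where the integral is over the observations. This is the second claim.

Integrating against the prior gives the same bound for the two joint laws of parameter and data, and hence for the two marginal laws of the data. By the triangle inequality, the expected $L^1$ distance between the posteriors is at most the sum of these two distances.\qed

\end{document}
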